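# The High-confidence and Worst-case Price of Parallelism for Independent Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting items in batches saves rounds of feedback, but may waste items. For submodular cover with independent, unit-cost items, Chen & Krause (2013) showed that batches of any size $k$ reach a quota $Q$ with probability $1-\beta$ at cost $O(D(1+\ln(Q/\beta)))$. Here $D$ is the optimal sequential worst-case cost, rounded up to a multiple of $k$.

We ask how far the dependence on $L=\ln(1/\beta)$ can be improved when computation is unrestricted. We prove that cost $O(D(1+\ln Q))+L$ always suffices. If $D\to\infty$, $Q\ge D^2$ and $D\ln^2Q\ll L\le kD/\ln^2D$, the best possible guarantee is $(1+o(1))\,L/\ln\frac{L}{k\ln Q}$. For $\beta=0$, the price of parallelism depends on the number $m$ of outcomes per item. With $n$ items and $Q\le n$, the largest ratio of batch to sequential worst-case cost is $\min\{m,\ln n\}\ln n$, up to a factor $O((\ln\ln n)^3)$, for $2\le m\le n$. It is $\Theta((\ln n/\ln\ln n)^2)$ if $(\ln n)^{1+\alpha}\le m\le\exp((\ln n)^{1-\alpha})$ for a fixed $\alpha\in(0,1)$, and it is within $1$ of $\sqrt n$ if $m$ is unrestricted.

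## 1. Introduction

Many adaptive covering tasks are run in batches because feedback is slow. A campaign contacts many people per stage, and a laboratory runs many tests at once. Items in one batch cannot react to each other's outcomes, so some may turn out to be redundant. Chen & Krause (2013) call the resulting increase in cost the *price of parallelism*.

Their Theorem 2 bounds this price when items have unit costs and independent outcomes, and the objective is monotone and submodular. Their policy BATCHGREEDY reaches the quota with probability at least $1-\beta$ at cost at most

$$D\left(\frac{e}{e-1}\right)^2\left(\ln\frac Q\beta+1\right), \tag{1.1}$$

whatever the batch size. The sequential benchmark never fails, so the comparison is between equals only when the batch policy never fails either. For that purpose they take $\beta$ below the probability of every realization. But if each of the $n$ items has two or more outcomes, this means $\beta<2^{-n}$, and (1.1) then exceeds $n$.

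This leaves two questions. Must $\ln(1/\beta)$ multiply $D$? And what does parallelism cost when failure is not allowed? We answer both in the same model. The product is unavoidable for BATCHGREEDY, but another policy pays for confidence additively. Certainty costs a logarithmic factor for binary items, and can cost a polynomial factor for items with very many outcomes.

Our contributions are:

- a policy of cost $O(D(1+\ln Q))+\ln(1/\beta)$, and a polynomial-time policy with additional logarithmic factors in the first term,
- a lower bound that fixes the optimal cost, including its leading constant, over a range of small $\beta$ (Corollary 4),
- worst-case guarantees that do not involve the prior, and
- worst-case lower bounds for $Q\le n$, which match up to $O((\ln\ln n)^3)$ for all $2\le m\le n$, and up to a constant in the intermediate range of Theorem 6(b).

None of the lower bounds uses a complexity assumption.

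## 2. Problem Statement and Applications

### 2.1. Motivating applications

**Campaigns with a guaranteed reach.** In the influence model of Chen & Krause (2013), targeting a node reaches a random set of people, independently across nodes. The objective counts the people reached, up to the quota. An advertiser who has promised this reach needs a budget that suffices with very high probability, or always.

**Tests under a deadline.** Suppose a diagnosis is a Boolean function of binary test results, with a CNF of $a$ clauses and a DNF of $b$ terms. Subtract from $ab$ the product of the number of clauses not yet satisfied and the number of terms not yet falsified. This gives a submodular objective with quota $ab$ (Deshpande et al., 2014). With $k$ tests per day, the deadline that can be promised is the worst-case number of batches.

### 2.2. General problem statement

There is a set $V$ of $n$ items. Item $j$ has a random outcome $Y_j$ with support $O_j\subseteq O$, where $|O_j|\le m$. **Throughout, the outcomes are independent**, so every $y\in\prod_jO_j$ is a possible realization. We identify $y_A$ with the set of pairs $\{(j,y_j):j\in A\}$.

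As in Chen & Krause (2013), the objective $f:2^{V\times O}\to\mathbb N$ is normalized, monotone and submodular on all subsets of $V\times O$. Under independence it is then also adaptive submodular. Truncating if necessary, we assume $f\le Q$, and $f(y_V)=Q\ge1$ for every realization. We write

$$f(B\mid S)=f(S\cup B)-f(S),\qquad \Lambda=1+\ln Q,\qquad L=\ln(1/\beta).$$

**Batch selection.** A batch policy repeatedly selects at most $k$ items and then observes their outcomes. Each batch costs $k$. The policy *fails* within $T$ batches if its observations $S$ still have $f(S)<Q$ after them. We call $Q-f(S)$ the *residual*.

Let $OPT_{wc,k}$ be the least worst-case cost of a batch policy that always reaches the quota. Let $D=OPT_{wc}$ be the same quantity for sequential policies, rounded up to a multiple of $k$. In particular, $k\le D$. Selecting one item per batch shows that $OPT_{wc,k}\le kD$. Our upper bounds remain valid when $D$ and $\Lambda$ are replaced by larger numbers.

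## 3. The Price of Confidence: Algorithms and Guarantees

We first observe that a better analysis of BATCHGREEDY cannot remove the product in (1.1).

**Proposition 1.** *For every multiple $D\ge4$ of $k$ and every $\beta\in(0,1)$, there is a coverage instance with $m=2$ and $Q=OPT_{wc}=D$ on which BATCHGREEDY needs cost at least $DL/4$ to fail with probability at most $\beta$.*

We therefore build each batch to make a small gain unlikely. Fix $\gamma\in(0,1/8]$. Given observations $S$, put

$$R=Q-f(S),\qquad g(\cdot)=f(\cdot\mid S),\qquad \tau=R/(4D).$$

For an ordered list $A$ of unselected items, add the pairs of $y_A$ in order, and let $\sigma(y_A)$ count those that raise $g$ by at least $\tau$. Define

$$\Phi(A)=\mathbb E\left[(8\gamma)^{\sigma(Y_A)}\,\mathbf 1\{g(Y_A)\le\gamma R\}\right]. \tag{3.1}$$

---

**Algorithm 1** TAILGREEDY, with parameter $\gamma$.

Start with $S=\emptyset$. While $f(S)<Q$:

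1. Let $A$ be the empty list.
2. While $|A|<k$ and $\Phi(A)>0$, append the unselected item that minimizes $\Phi$.
3. Select $A$ and add its observations to $S$.

---

**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $kT\ge4D\Lambda/\varepsilon^2$. With $\gamma=\Lambda/(\varepsilon T)$, TAILGREEDY fails within $T$ batches with probability at most*

$$4^{kT}\left(\frac{8\Lambda}{\varepsilon T}\right)^{(1-2\varepsilon)kT}.$$

*In particular, cost $4096\,D\Lambda+L+k$ suffices for failure probability $\beta$.*

A failure probability of $Q^{-D}$ therefore costs only $O(D\Lambda)$, which is what (1.1) asks for a constant failure probability. Beyond that point, each selected item contributes a factor of roughly $\Lambda/T$. No policy can guarantee a much faster decay.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $D$ be a multiple of $k$, and suppose $Q\ge D^2$, $T\ge\max\{2,\Lambda\}$ and $CT\ln^2T\le D$. Then there is an instance with quota at most $Q$ and $OPT_{wc}\le D$ on which every batch policy, even a randomized one, fails within $T$ batches with probability at least*

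$$\left(\frac{\ln Q}{CT\ln^3T}\right)^{kT}.$$

Let $\mathrm{cost}^*(D,k,Q,\beta)$ be the least $kT$ such that every instance with quota at most $Q$ and $OPT_{wc}\le D$ has a policy that fails within $T$ batches with probability at most $\beta$.

**Corollary 4.** *Put $\rho=L/(k\ln Q)$. Let $D\to\infty$, with $D$ a multiple of $k$ and $Q\ge D^2$. Suppose that*

$$\text{(i) }\ \rho=(\ln\ln Q)^{\omega(1)},\qquad\text{(ii) }\ L/\ln\rho=\omega(D\ln Q),\qquad\text{(iii) }\ L\le kD/\ln^2D.$$

*Then*

$$\mathrm{cost}^*(D,k,Q,\beta)=(1+o(1))\,\frac{L}{\ln\rho}.$$

*Given (iii), conditions (i) and (ii) hold whenever $L=\omega(D\ln^2Q)$.*

Condition (ii) says that the confidence term dominates the cost. Condition (iii) keeps it below the trivial bound $kD$.

We now turn to $\beta=0$. Here only the supports of the outcomes matter.

**Theorem 5.** *Every instance satisfies*

$$OPT_{wc,k}\le64\,mD\Lambda+k, \tag{3.2}$$

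*and, for every $\lambda\ge2$,*

$$OPT_{wc,k}\le(1+\log_\lambda Q)\left(4\lambda^2D\ln(4\lambda m)+k\log_\lambda n+k\right). \tag{3.3}$$

For binary items, (3.2) removes $\beta$ from (1.1) at the expense of a constant factor. To see how good these bounds are in general, let $\Pi(n,m)$ be the largest value of $OPT_{wc,k}/OPT_{wc}$ over all $k$ and all instances with at most $n$ items, at most $m$ outcomes per item, and $Q\le n$.

**Theorem 6.** *The following hold as $n\to\infty$.*

*(a) For $2\le m\le n$,*

$$\Omega\!\left(\frac{\min\{m,\ln n\}\ln n}{(\ln\ln n)^3}\right)\le\Pi(n,m)\le O\big(\min\{m,\ln n\}\ln n\big).$$

*(b) For fixed $\alpha\in(0,1)$ and $(\ln n)^{1+\alpha}\le m\le\exp((\ln n)^{1-\alpha})$,*

$$\Pi(n,m)=\Theta\!\left(\Big(\frac{\ln n}{\ln\ln n}\Big)^2\right).$$

*(c) With no bound on the number of outcomes, $\lfloor\sqrt n\rfloor\le\Pi(n,\infty)\le\lceil\sqrt n\rceil$.*

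Section 5 gives the instances, and the appendices contain the remaining proofs. The main step for Theorem 2 and (3.2) is Lemma 9. It says that for *any* distribution on the poor outcomes of a partial batch, some further item is likely to help, whichever outcome that item takes. We apply it to the tilted distribution in (3.1).

## 4. Implementation Details

Evaluating (3.1) may require summing $m^k$ terms, so we do not claim that TAILGREEDY is efficient. The policy behind (3.3) is simpler. It is a form of the sample-and-prune method of Kumar et al. (2013). For a threshold $\theta>0$, let

$$H(S)=\{j\in V:\ f((j,o)\mid S)\ge\theta\text{ for every }o\in O_j\}.$$

---

**Algorithm 2** SAMPLEPRUNE, with parameter $\lambda\ge2$.

Start with $S=\emptyset$. While $f(S)<Q$, run a *phase*:

1. Set $R_0=Q-f(S)$ and $\theta=R_0/(\lambda D)$.
2. While $Q-f(S)\ge R_0/\lambda$, draw $j_1,\dots,j_k$ independently and uniformly from $H(S)$, select them, and add their observations to $S$.

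---

Given $D$, each batch takes $O(nm)$ evaluations of $f$, and no probabilities are needed.

**Proposition 7.** *With $\lambda=2$, SAMPLEPRUNE reaches the quota at cost*

$$O\big((D\ln(2m)+k\ln(2n))\Lambda+L\big)$$

*with probability at least $1-\beta$ over its own draws. This holds even if an adversary chooses the outcomes after seeing each batch.*

## 5. Lower Bound Instances

**Lotteries (proof of Proposition 1).** The universe has $D$ elements, each covered by its own deterministic item. There are also at least $DL/4+k$ lottery items. Each covers everything with probability $2/D$, and nothing otherwise. Thus $Q=OPT_{wc}=D$.

Suppose nothing is covered and the current batch holds $i$ lotteries. Another lottery has expected marginal gain $2(1-2/D)^i$, while a deterministic item has $(1-2/D)^i$. BATCHGREEDY maximizes this gain, so it keeps selecting lotteries. After $s<DL/4$ items it has failed with probability $(1-2/D)^s\ge e^{-4s/D}>\beta$. $\square$

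**Shared coupons (proof of Theorem 6(c)).** Let $k=\lfloor\sqrt n\rfloor$, and take $k(k-1)+1\le n$ items. For each set $A$ of $k$ items there is a coupon $c_A$. Item $j$ yields $c_A$ for a uniformly random $A\ni j$. The objective counts distinct coupons, up to $Q=k$.

The sets belonging to $k-1$ or fewer coupons miss some item. That item is unselected and must yield a new coupon, so $OPT_{wc}=k$. On the other hand, all items of a batch can yield the same coupon, so $k$ batches are needed. The ratio is $k$, and batching saves no rounds at all.

Conversely, selecting one item per batch, or selecting all items, bounds the ratio on any instance by $\min\{k,\lceil n/k\rceil\}\le\lceil\sqrt n\rceil$. $\square$

**Coupon trees.** The last instance has exponentially many outcomes. With fewer outcomes a coupon game delays the policy for less time, so we force it to play many games in succession.

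Fix integers $p,q,\ell\ge1$ and $b\ge2$, and put $d=q\ell+1$. Take the complete $b$-ary tree of depth $(p-1)\ell$. The edge from node $v$ to its $a$-th child is written $(v,a)$.

There is an item $(v,J)$ for each node $v$ and each set $J\subseteq[2bd]$ of $2d$ *excluded* coupons. Its outcome is a uniformly random pair $(c,a)$, with a coupon $c\in[2bd]\setminus J$ and a *pointer* $a\in[b]$.

For $S\subseteq V\times O$, let $\kappa_v(S)$ count the distinct coupons that occur in $S$ at items of node $v$. Let $\kappa_{v,a}(S)$ count those that occur there with some pointer other than $a$. For a leaf $w$, define

$$r_w(S)=\big(d-\kappa_w(S)\big)_+\prod_{(v,a)\text{ on the path to }w}\big(d-\kappa_{v,a}(S)\big)_+,$$

where $x_+=\max\{x,0\}$. Finally, put

$$Q_0=d\,(bd)^{(p-1)\ell},\qquad f(S)=Q_0-\sum_wr_w(S).$$

A subtree is thus eliminated once $d$ distinct coupons at its parent point elsewhere. Until then, the pointers need not reveal which subtree will survive.

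**Lemma 8.** *The coupon tree has the following properties.*

1. *The function $f$ is normalized, monotone and submodular. There are at most $2b^{(p-1)\ell}(eb)^{2d}$ items, each with at most $2b^2d$ outcomes.*
2. *A sequential policy always reaches $Q_0$ with at most $4pq\ell^2$ items.*
3. *An adversary can answer batches online so that $f<Q_0$ as long as at most $pq$ batches, with fewer than $b^\ell$ items in total, have been selected.*

## 6. Related Work

**Stochastic cover with few rounds.** The bound (1.1) rests on the adaptivity gap of Asadpour et al. (2008). Later work allows batches of varying size and compares expected costs. Agarwal et al. (2019) show that the $r$-round gap is $Q^{1/r}$ up to logarithmic factors and factors polynomial in $r$. They also note that sure coverage with a fixed number of batches can be very expensive relative to the expected optimum. Ghuge et al. (2021) improve the upper bound to $O(Q^{1/r}\log Q)$, and obtain failure probability $e^{-\Omega(r)}$ with $O(r)$ batches. Esfandiari et al. (2021) give a logarithmic approximation in polylogarithmically many rounds for adaptive submodular objectives. We keep the fixed batch size and worst-case benchmark of Chen & Krause (2013). Against that benchmark, the failure probability decays exponentially in the number of items, and not only in the number of batches.

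**Worst-case cover.** For sequential policies, the worst-case guarantee of Golovin & Krause (2011) involves the least likely realization. Guillory & Bilmes (2010) and Yuan & Tang (2022) avoid this dependence by maximizing the worst-case marginal gain, and the latter obtain the factor $1+\ln Q$ for independent items. We are not aware of earlier analogues for batches. The adversary in the shared-coupon example is similar in spirit to those used for parallel search by Karp et al. (1988).

**Techniques.** Minimizing (3.1) greedily follows the method of pessimistic estimators (Raghavan, 1988). Algorithm 2 adapts Kumar et al. (2013), and its union bound over outcomes is a sample compression argument (Floyd & Warmuth, 1995). Hiding a path in a tree is the basis of the lower bounds of Chakrabarti & Wirth (2016) and Agarwal et al. (2019). Multiplying residuals is the OR construction of Guillory & Bilmes (2011). Our addition is the coupon game, which holds the policy for many batches at each stage of the path.

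## 7. Conclusions

For independent items, confidence adds to the cost of a batch policy instead of multiplying it, and we found the optimal cost asymptotically in the range of Corollary 4. When failure is not allowed, independence alone does not give a logarithmic price of parallelism. The price depends on the number of outcomes per item.

Several questions remain. We have not determined the best coefficient of $D\ln Q$, or whether Theorem 2 can be achieved in polynomial time. Theorem 6(a) leaves a gap of $O((\ln\ln n)^3)$. Finally, the coupon tree uses a general submodular objective, and we do not know whether coverage functions attain the same lower bounds.

## References

- Agarwal, A., Assadi, S., and Khanna, S. Stochastic submodular cover with limited adaptivity. In *SODA*, 2019.
- Asadpour, A., Nazerzadeh, H., and Saberi, A. Stochastic submodular maximization. In *WINE*, 2008.
- Chakrabarti, A. and Wirth, A. Incidence geometries and the pass complexity of semi-streaming set cover. In *SODA*, 2016.
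- Chen, Y. and Krause, A. Near-optimal batch mode active learning and adaptive submodular optimization. In *ICML*, 2013.
- Deshpande, A., Hellerstein, L., and Kletenik, D. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. In *SODA*, 2014.
- Esfandiari, H., Karbasi, A., and Mirrokni, V. Adaptivity in adaptive submodularity. In *COLT*, 2021.
- Floyd, S. and Warmuth, M. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21, 1995.
- Ghuge, R., Gupta, A., and Nagarajan, V. The power of adaptivity for stochastic submodular cover. In *ICML*, 2021.
- Golovin, D. and Krause, A. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42, 2011.
- Guillory, A. and Bilmes, J. Interactive submodular set cover. In *ICML*, 2010.
- Guillory, A. and Bilmes, J. Simultaneous learning and covering with adversarial noise. In *ICML*, 2011.
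- Karp, R. M., Upfal, E., and Wigderson, A. The complexity of parallel search. *JCSS*, 36, 1988.
- Kumar, R., Moseley, B., Vassilvitskii, S., and Vattani, A. Fast greedy algorithms in MapReduce and streaming. In *SPAA*, 2013.
- Raghavan, P. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *JCSS*, 37, 1988.
- Yuan, J. and Tang, S. Worst-case adaptive submodular cover. arXiv:2210.13694, 2022.

## A. Proof of Theorem 2

We use only one consequence of the definition of $D$: every realization $z$ contains a *certificate*, that is, a set of at most $D$ pairs $(j,z_j)$ of value $Q$.

Fix observations $S$ with residual $R>0$, and let $g$, $\tau$ and $\gamma\le1/8$ be as in Section 3. Note that $g\le R$.

**Lemma 9.** *Let $A$ be a set of unselected items. Let $\nu$ be any probability distribution on realizations $y_A$ with $g(y_A)\le\gamma R$. Then some unselected item $j\notin A$ satisfies*

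$$\nu\big\{y_A:\ g((j,o)\mid y_A)<\tau\big\}\le8\gamma\qquad\text{for every }o\in O_j.$$

*Proof.* Suppose not. For each unselected $j\notin A$, choose an outcome $z_j$ that violates the inequality. Let $z_A$ be any point in the support of $\nu$, and let $z$ agree with $S$ on the selected items. By independence, $z$ is a realization. Let $e_1,\dots,e_s$, with $s\le D$, be the pairs of its certificate that lie outside $S\cup z_A$. For $y=y_A$ in the support of $\nu$, put

$$w_i=g(e_i\mid z_A\cup\{e_1,\dots,e_{i-1}\}),\qquad w_i^y=g(e_i\mid y\cup z_A\cup\{e_1,\dots,e_{i-1}\}).$$

Submodularity gives $w_i^y\le w_i$ and $w_i^y\le g(e_i\mid y)$. The sums telescope to $\sum_iw_i=R-g(z_A)$ and $\sum_iw_i^y=R-g(y\cup z_A)$. Hence

$$\sum_i(w_i-w_i^y)=g(y\mid z_A)\le g(y)\le\gamma R. \tag{A.1}$$

Call $i$ *heavy* if $w_i\ge2\tau$. The other indices have total weight at most $2\tau D=R/2$. The heavy ones therefore have total weight at least $(1/2-\gamma)R\ge3R/8$.

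For heavy $i$, the event $g(e_i\mid y)<\tau$ has $\nu$-probability above $8\gamma$, and on this event $w_i-w_i^y\ge w_i/2$. All terms in (A.1) are nonnegative, so the expectation of its left side is at least $8\gamma\cdot\frac12\cdot\frac{3R}8>\gamma R$. This is a contradiction. $\square$

**Lemma 10.** *The batch $A$ built by TAILGREEDY satisfies*

$$\Pr[g(Y_A)\le\gamma R]\le2^k(8\gamma)^{k-4\gamma D}.$$

*Proof.* Put $x=8\gamma\le1$. Suppose the current list $A$ has $\Phi(A)>0$. Define

$$\nu(y_A)=\Pr[Y_A=y_A]\;x^{\sigma(y_A)}\,\mathbf 1\{g(y_A)\le\gamma R\}\,/\,\Phi(A),$$

and let $j$ be given by Lemma 9. Appending $j$ cannot increase the indicator in (3.1). It multiplies $x^\sigma$ by $x$ unless $g((j,Y_j)\mid Y_A)<\tau$. Since $Y_j$ is independent of $Y_A$,

$$\Phi(A,j)\le\Phi(A)\sum_o\Pr[Y_j=o]\Big(\nu\{g((j,o)\mid y_A)<\tau\}+x\Big)\le2x\,\Phi(A).$$

The greedy choice does at least as well. The empty list has $\Phi=1$, so the final list has $\Phi(A)\le(2x)^k$. This also holds if the loop stops early, since then $\Phi(A)=0$.

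If $g(y_A)\le\gamma R$, then $\sigma(y_A)\le\gamma R/\tau=4\gamma D$. Thus $\Phi(A)\ge x^{4\gamma D}\Pr[g(Y_A)\le\gamma R]$, and the claim follows. $\square$

*Proof of Theorem 2.* The hypothesis gives $4\gamma D\le\varepsilon k$, and hence $\gamma\le1/8$. Call a batch *bad* if it gains at most a $\gamma$ fraction of the current, positive residual. By Lemma 10, a batch is bad with probability at most $2^kx^{(1-\varepsilon)k}$ given the past, where $x=8\gamma$.

If at least $\varepsilon T$ batches are not bad, the residual is at most $Qe^{-\gamma\varepsilon T}=1/e$, so it is zero. Failure therefore requires a set of more than $(1-\varepsilon)T$ bad batches. There are at most $2^T$ such sets, so the failure probability is at most

$$2^T\,2^{kT}x^{(1-\varepsilon)^2kT}\le4^{kT}x^{(1-2\varepsilon)kT}.$$

For the last claim, take $\varepsilon=1/4$ and $T=\lceil\max\{4096D\Lambda,L\}/k\rceil$. The bound becomes $(512\Lambda/T)^{kT/2}\le8^{-kT/2}\le e^{-kT}\le\beta$. $\square$

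## B. Proofs of Theorem 5 and Proposition 7

*Proof of (3.2).* Worst-case costs depend only on the supports, so we may take each $Y_j$ uniform on $O_j$. Run TAILGREEDY with $\gamma=k/(64mD)$. Then $8\gamma\le1/(8m)$ and $4\gamma D=k/(16m)$. By Lemma 10, a batch is bad with probability at most

$$2^k(8m)^{-k+k/(16m)}\le(4m)^{-k}\,2^{k/2}<m^{-k},$$

where we used $(8m)^{1/(8m)}\le2$. Every realization of the batch has probability at least $m^{-k}$, so none is bad. Hence $\lceil\Lambda/\gamma\rceil$ batches always suffice. $\square$

*Proof of (3.3).* SAMPLEPRUNE has at most $1+\log_\lambda Q$ phases. Fix one of them. The set $H(S)$ shrinks as $S$ grows, and it contains no selected item.

It is also nonempty during the phase. Otherwise every item has an outcome $z_j$ with $f((j,z_j)\mid S)<\theta$. The certificate of $z$ would then give $Q-f(S)<D\theta=R_0/\lambda$.

Consider a draw $j_1,\dots,j_k$ from $H=H(S)$, and put $t=\lfloor k/(4\lambda\ln(4\lambda m))\rfloor$. A *witness* consists of a set $I\subseteq[k]$ with $|I|\le t$ and outcomes $o_i\in O_{j_i}$ for $i\in I$, such that $K=\{(j_i,o_i):i\in I\}$ satisfies

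$$|H(S\cup K)|>|H|/\lambda\qquad\text{and}\qquad j_i\notin H(S\cup K)\ \text{ for all }i\notin I.$$

Call the draw *good* if it has no witness.

Fix $I$ and condition on $(j_i)_{i\in I}$. There are at most $m^{|I|}$ choices of outcomes. Each is a witness with probability at most $(1-1/\lambda)^{k-|I|}\le2^{|I|}e^{-k/\lambda}$. So the draw fails to be good with probability at most

$$e^{-k/\lambda}\sum_{i\le t}\binom ki(2m)^i\le e^{-k/\lambda}(4\lambda m)^t\Big(1+\frac1{2\lambda}\Big)^k\le e^{-k/(4\lambda)}<1. \tag{B.1}$$

Now take a good draw and arbitrary outcomes. Scan the observed pairs in order. Keep a pair if its marginal gain over $S$ and the previously kept pairs is at least $\theta$. Let $K$ be the set of kept pairs. There are two cases.

- If $|K|>t$, the batch gains at least $(t+1)\theta>kR_0/(4\lambda^2D\ln(4\lambda m))$. The phase gains at most $R_0$, so this happens at most $4\lambda^2(D/k)\ln(4\lambda m)$ times.
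- If $|K|\le t$, every skipped item has an outcome of marginal gain below $\theta$ over $S\cup K$, so it lies outside $H(S\cup K)$. As there is no witness, $|H(S\cup K)|\le|H|/\lambda$. Since $1\le|H|\le n$ before each batch, this happens at most $1+\log_\lambda n$ times.

The whole run therefore contains at most

$$T_0=(1+\log_\lambda Q)\big(4\lambda^2(D/k)\ln(4\lambda m)+\log_\lambda n+1\big)$$

good draws. By (B.1), a good draw always exists. The policy that always uses one proves (3.3). $\square$

*Proof of Proposition 7.* Let $\lambda=2$ and $z=e^{-k/8}$. Let $G$ count the good draws among the first $T$, treating all rounds after completion as good. By (B.1), each draw is good with conditional probability at least $1-z$. Hence $\mathbb E[z^G]\le(z(2-z))^T$.

We have $z(2-z)\le e^{-c_0k}$ for an absolute constant $c_0>0$. Indeed, the left side is below $1$ for every $k$, and at most $e^{-k/16}$ for $k\ge12$.

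Failure implies $G\le T_0$. By Markov's inequality it has probability at most $\exp(kT_0/8-c_0kT)$. This is at most $\beta$ for some $T$ with $kT=O(kT_0+L)$. $\square$

## C. Proof of Lemma 8

*Part 1.* Each $\kappa_v$ and $\kappa_{v,a}$ is a coverage function. So each factor of $r_w$ is nonnegative, nonincreasing and supermodular. This class is closed under products. To see this, write $S'=S\cup\{u\}$ for a pair $u$, and note that

$$\varphi(S)\psi(S)-\varphi(S')\psi(S')=\varphi(S)\big[\psi(S)-\psi(S')\big]+\psi(S')\big[\varphi(S)-\varphi(S')\big].$$

All four factors on the right are nonnegative and nonincreasing in $S$. Hence $f$ is monotone and submodular. Also $\sum_wr_w(\emptyset)=Q_0$, so $f(\emptyset)=0$.

The tree has at most $2b^{(p-1)\ell}$ nodes. Each has $\binom{2bd}{2d}\le(eb)^{2d}$ items, and each item has at most $2bd\cdot b$ outcomes.

*Part 2.* Start at the root. At node $v$, select $2d$ items in turn, each time choosing $J$ to contain all coupons seen at $v$ so far. These items are distinct and yield $2d$ distinct coupons.

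If $v$ is a leaf, then $r_v=0$, and we stop. Otherwise, $\kappa_{v,a}<d$ requires more than $d$ of the $2d$ pointers to equal $a$. This holds for at most one $a$. Move to that child, or stop if there is none.

At the end every $r_w$ has a zero factor. The cost is at most $2d((p-1)\ell+1)\le4pq\ell^2$.

*Part 3.* We describe the coupons first, and then the pointers.

Consider the items of one node in one batch. There are fewer than $b^\ell$ of them. If $\ell$ coupons are drawn independently and uniformly, a given item excludes all of them with probability $b^{-\ell}$. So there is a set of at most $\ell$ coupons such that each of these items allows one of them. The adversary answers from this set. Thus *each batch adds at most $\ell$ coupons at each node*.

Divide the batches into $p$ stages of $q$ batches. In stage $i$ the adversary holds a node $v_i$ of depth $(i-1)\ell$, starting with the root. At proper ancestors of $v_i$, it answers with the pointer towards $v_i$. All other pointers are arbitrary. We maintain two conditions at the start of stage $i$:

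- no item in the subtree rooted at $v_i$ has been selected, and
- $\kappa_{v,a}<d$ for every edge $(v,a)$ on the path to $v_i$.

During the stage, the counts in the second condition do not change. At its end, every node $v$ in the subtree of $v_i$ has $\kappa_v\le q\ell<d$.

If $i<p$, consider the $b^\ell$ nodes that lie $\ell$ levels below $v_i$. Their subtrees are disjoint, so one of them contains no selected item. Take its root as $v_{i+1}$. Since $\kappa_{v,a}\le\kappa_v$, both conditions hold again.

After stage $p$, all factors of $r_{v_p}$ are positive, so $f<Q_0$. A run with fewer batches can be padded with empty ones. $\square$

## D. Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Let $\ell$ be the least positive integer with $2^\ell>16T^2\ell^2$. Then $\ell=O(\ln T)$, and $D\ge8T\ell^2$ if $C$ is large enough. Take the coupon tree with

$$b=2,\qquad p=1+\left\lfloor\frac{\ln Q}{2\ell\ln(4T\ell)}\right\rfloor,\qquad q=\lceil T/p\rceil.$$

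Since $p\le\Lambda\le T$, we have $T\le pq\le2T$ and $d\le2q\ell\le2T\ell$.

The instance consists of $h=\lfloor D/(8T\ell^2)\rfloor\ge D/(16T\ell^2)$ independent copies of this tree, with objectives and quotas added. By Lemma 8, its sequential cost is at most $4pq\ell^2h\le D$. Its quota is

$$hd\,(2d)^{(p-1)\ell}\le D\,(4T\ell)^{(p-1)\ell}\le D\sqrt Q\le Q.$$

Fix a deterministic policy. In each copy, run the adversary of Lemma 8 while that copy has received fewer than $2^\ell$ items, and answer arbitrarily afterwards. After $T$ batches, some copy has received at most $kT/h\le16T^2\ell^2<2^\ell$ items. That copy is unfinished, so the policy has failed.

This run fixes the outcomes of at most $kT$ items. Each item is uniform on at most $8d$ outcomes, so the run occurs with probability at least $(8d)^{-kT}$. Finally,

$$8d\le\frac{32T\ell}{p}\le\frac{64\,T\ell^2\ln(4T\ell)}{\ln Q}\le\frac{CT\ln^3T}{\ln Q}.$$

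Averaging over random choices extends the bound to randomized policies. $\square$

*Proof of Corollary 4.* Put $T^*=L/(k\ln\rho)=\rho\ln Q/\ln\rho$, and fix $\eta\in(0,1)$. By (i), $\rho\to\infty$ and $T^*/\Lambda=\rho^{1-o(1)}$.

For the upper bound, take $T=\lceil(1+\eta)T^*\rceil$ and $\varepsilon=\eta/4$. By (ii), Theorem 2 eventually applies. The negative logarithm of its bound is

$$kT\,(1-\eta/2-o(1))\ln\rho\ \ge\ (1+\eta)(1-\eta/2-o(1))\,L,$$

which eventually exceeds $L$.

For the lower bound, take $T=\lfloor(1-\eta)T^*\rfloor$. Eventually $T\ge\Lambda$. By (iii), $T\le D/(\ln^2D\,\ln\rho)$, so eventually $CT\ln^2T\le D$, and Theorem 3 applies. By (i),

$$\ln\ln T\le\ln(\ln\rho+\ln\ln Q)=o(\ln\rho).$$

The negative logarithm of the failure probability is therefore at most $kT(1+o(1))\ln\rho<L$. So $T$ batches do not suffice. Letting $\eta\to0$ proves the formula.

Finally, suppose (iii) holds and $L=\omega(D\ln^2Q)$. Then $\rho=\omega(\ln Q)$, which gives (i). Also $\rho\le L\le D^2\le Q$, which gives (ii). $\square$

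## E. Proof of Theorem 6

Part (c) was proved in Section 5. Write $N=\ln n$, and let $n$ be large.

**Upper bounds.** Divide the bounds of Theorem 5 by $D\ge k$, and use $Q\le n$. Then (3.2) gives $O(mN)$. For $m\le n$, (3.3) with $\lambda=2$ gives $O(N^2)$. This proves the upper bound in (a).

For (b), take $\lambda=N^{\alpha/3}$. Then $\log_\lambda n=3N/(\alpha\ln N)$, and

$$\lambda^2\ln(4\lambda m)=O(N^{1-\alpha/3})=o(N/\ln N).$$

So (3.3) gives $O((N/\ln N)^2)$.

**Lower bounds.** Take a coupon tree with

$$b^\ell>(2pq\ell)^2, \tag{E.1}$$

and set $k=4pq\ell^2$. By Lemma 8, $OPT_{wc}=k$. Any $pq$ batches contain fewer than $b^\ell$ items, so

$$OPT_{wc,k}/OPT_{wc}>pq.$$

It remains to choose parameters that respect the limits on items, outcomes and quota. We use $Q_0\le(bd)^{p\ell}$.

*Part (b).* Take

$$b=\lceil N^{\alpha/2}\rceil,\qquad\ell=\lceil10/\alpha\rceil,\qquad p=q=\left\lfloor\frac{N}{20\,\ell\ln N}\right\rfloor.$$

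Then $b^\ell\ge N^5$, which gives (E.1). Also $b\le N$ and $d\le N/(10\ln N)$. The logarithm of the number of items is at most

$$\ln2+p\ell\ln b+2d\ln(eb)\le\ln2+N/20+2N/5\le N.$$

Moreover, $\ln Q_0\le p\ell\ln(bd)\le N/10$, and there are at most $2b^2d\le N^{1+\alpha}\le m$ outcomes per item. Hence $\Pi(n,m)>pq=\Omega((N/\ln N)^2)$.

*Part (a).* Let $\ell=\lceil5\log_2N\rceil$. First suppose $m\ge16\ell$, and take

$$b=2,\qquad p=\left\lfloor\frac{N}{4\ell\ln N}\right\rfloor,\qquad q=\left\lfloor\frac{\min\{m,N\}}{16\ell}\right\rfloor\ge1.$$

Again $b^\ell\ge N^5$ gives (E.1). We have $8d\le\min\{m,N\}$, so there are at most $m$ outcomes per item. The logarithm of the number of items is at most $\ln2+N/4+(N/4)\ln(2e)\le N$, and $\ln Q_0\le p\ell\ln N\le N/4$. Hence

$$\Pi(n,m)>pq=\Omega\big(\min\{m,N\}\,N/(\ln N)^3\big).$$

Now suppose $2\le m<16\ell$. Here a hidden path without coupons suffices. The items are the nodes of a complete binary tree of depth $P=\lfloor\log_2n\rfloor-1$, and the objective counts covered leaves. An internal node points to a random child and covers all leaves below the other child. A leaf covers itself. Following the pointers covers everything with $P+1$ items, so we set $k=P+1$.

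Put $\ell'=\lfloor\log_2k\rfloor+1$. The adversary holds a node whose subtree contains no selected item, starting with the root. On seeing a batch, it moves $\ell'$ levels down to a node whose subtree the batch misses. This is possible because $2^{\ell'}>k$. It then makes every ancestor in the batch point towards the new node. The leaves below that node remain uncovered.

More than $\lfloor P/\ell'\rfloor=\Omega(N/\ln N)$ batches are therefore needed. Since $m=O(\ln N)$, this implies the lower bound in (a). $\square$
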